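# Now I Know That You Knew: On Repeated Violations of High-Order Opacity in Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete-event system is high-order opaque if an intruder is never sure that the system user knows a given fact. This property can be verified in polynomial space. In this paper, we ask whether such a bound survives when a few violations are tolerated. We assume that the intruder may attack whenever it is sure that the user knows, at most once per observation, and that the user notices each attack. Attacks do not change the state of the plant. For every fixed $k$, we prove that deciding whether at most $k$ attacks can occur is $k$-EXPSPACE-complete, provided that the two sets of observable events are incomparable and the intruder observes at least two events. We also prove that boundedness of the number of attacks is decidable exactly when the two sets are nested. Undecidability already holds for systems with two events in which only one observation violates high-order opacity.

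**Keywords:** High-Order Opacity, Discrete-Event Systems, Lower Bounds, Undecidability.

## 1. Introduction

Networked control systems release information to parties that they do not trust. For discrete-event systems (DES), the standard confidentiality requirement is *opacity*, which asks that an observer should never become certain of a secret; see Yin (2026) for an overview.

Cui et al. (2022) introduced *high-order opacity*, in which the secret is that a partially observing user knows something. Their main algorithmic message is that, although two observers are involved, one subset construction suffices. Zhang et al. (2024) showed that the two original algorithms can give wrong answers, and provided another single-exponential algorithm. The setting has since been extended to general epistemic properties (Cui et al., 2024), to longer chains of agents (Zhang et al., 2024) and to past states (Zhang, 2026).

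In these formulations the intruder only watches. In the scenarios that motivate Cui et al. (2022), however, it acts. It trades against a rival investor, or breaks into a communication channel, once it is sure that the user knows. A designer who cannot prevent every such attack will ask how many can occur. This question has a feature that the first violation does not show. A user who notices an attack learns that the intruder was sure. This may improve the user's state estimate, and the intruder can foresee the improvement. One attack may therefore create the opportunity for another.

In this paper, we study the *attack number* $\nu(G)$, the supremum of the number of attacks along a run. Attacks are optional, occur at most once per observation, are seen by both parties and leave the plant unchanged. High-order opacity is exactly the condition $\nu(G)=0$. For every fixed pair of observable event sets, we obtain the following classification.

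| Observable events of user and intruder | Is $\nu(G)\le k$? (fixed $k$) | Is $\nu(G)<\infty$? |
|---|---|---|
| Nested | in PSPACE | in PSPACE |
| Incomparable, intruder observes one event | coNP-complete | undecidable |
| Incomparable, intruder observes at least two | $k$-EXPSPACE-complete | undecidable |

Thus the polynomial-space bound cannot, in general, be extended even to one tolerated attack, and each further attack costs exactly one more exponential. The cause is the feedback. Counting violations that the user does not notice remains in PSPACE for all sets of observable events.

Other graded notions of opacity measure the probability or the duration of disclosure (Bérard et al., 2015; Lefebvre and Hadjicostis, 2019). Our intruder is closer to a knowledge-based program (Fagin et al., 1997), and such programs need not have finite-state implementations (van der Meyden, 1996). Undecidability is known for iterated public announcements (Miller and Moss, 2005) and for epistemic planning (Bolander and Andersen, 2011; Achilleos, 2026). Towers of exponentials are known for model checking formulas with increasingly nested knowledge (van der Meyden and Shilov, 1999; Bozzelli et al., 2019). Those reductions are free to design formulas or epistemic actions. Here there is one optional action with one fixed guard, and the plant cannot react to it. Our hardness proof adapts the yardstick method of Stockmeyer (1974). It also lets hidden events select a violated constraint, a device used, for example, by Bollig et al. (2026). To our knowledge, noticed attacks on high-order opacity have not been studied before.

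Section 2 recalls the model. Section 3 gives a motivating example and defines the attack number. Section 4 presents the verification algorithms and the matching lower bound. Section 5 proves undecidability and treats an intruder with one observable event. Section 6 concludes the paper.

## 2. Preliminaries

### 2.1 System Model

A system is a deterministic finite-state automaton (DFA) $G=(X,\Sigma,\delta,x_0)$ with a partial transition function and $n=|X|$ states. We write $\mathcal L(G,x)$ for the language generated from $x$, and put $\mathcal L(G)=\mathcal L(G,x_0)$ and $\delta(s)=\delta(x_0,s)$. All systems that we construct are live, i.e., every state has an outgoing transition. The $q$-th letter of a word $w$ is $w[q]$.

Let $\exp_0(m)=m$ and $\exp_{k+1}(m)=2^{\exp_k(m)}$. The class $k$-EXPSPACE consists of the problems decidable in space $\exp_k(p(m))$ on inputs of length $m$, for some polynomial $p$. In particular, $0$-EXPSPACE is PSPACE. By Savitch's theorem, nondeterminism does not change these classes.

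### 2.2 Intruder Model and High-Order Opacity

The user observes $\Sigma_o\subseteq\Sigma$ and the intruder observes $\Sigma_a\subseteq\Sigma$, through natural projections $P_o$ and $P_a$. The two sets are *nested* if one contains the other, and *incomparable* otherwise. The user has a task $T_{\rm spec}\subseteq X\times X$. It *knows* when no two strings consistent with its observation lead to a pair of states in $T_{\rm spec}$.

**Definition 1.** Let $L=\mathcal L(G)$. An *alibi* for an observation $\alpha\in P_a(L)$ is a triple $(t,u,v)\in L^3$ such that
$$P_a(t)=\alpha,\qquad P_o(t)=P_o(u)=P_o(v),\qquad(\delta(u),\delta(v))\in T_{\rm spec}.$$
An observation without an alibi is *revealing*. System $G$ is *high-order opaque* if it has no revealing observation.

This restates the definition of Cui et al. (2022). Our lower bounds use only *avoidance tasks* $T_{\rm spec}=\{(x,x):x\in X_B\}$, in which the user wants to be sure that the state is outside a set $X_B$. A string leading to $X_B$ is called *bad*. For such a task, we write an alibi as a pair $(t,u)$ with $u$ bad.

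## 3. Notion of Attack Number

### 3.1 Motivating Example

*System Model:* A vehicle starts at state $0$ and takes one of three routes:
$$0\xrightarrow{r}1\xrightarrow{g}2,\qquad 0\xrightarrow{b}3\xrightarrow{r}4\xrightarrow{g}5\xrightarrow{g}6,\qquad 0\xrightarrow{b}3\xrightarrow{g}6.$$
States $2$ and $6$ have self-loops labeled $g$.

*User and Intruder Models:* The user observes $\{r,g\}$ and wants to be sure that the vehicle is outside $X_B=\{0,6\}$. The intruder observes $\{b,g\}$.

*Analysis:* After observing $g$, the intruder knows that $rg$ has occurred. The user's estimate is then $\{2,5\}$, so $g$ is revealing. No other observation is revealing. In particular, after $rgg$ the user's estimate is $\{2,6\}$. The system therefore appears to offer only one opportunity to attack.

Now suppose that the intruder attacks after $rg$ and the user notices. On the second route the intruder would have seen $bg$. It could not have excluded the third route, so it would not have attacked. The user concludes that the vehicle is at state $2$. From then on the user always knows, and the intruder can attack after every event.

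### 3.2 Knowledge after Attacks

We make the following assumptions, which are commonly known together with $G$, $\Sigma_o$, $\Sigma_a$ and $T_{\rm spec}$.

- **A1** The intruder may attack exactly when it is sure that the user knows, subject to A2. It is never obliged to attack.
- **A2** Between two attacks, the intruder observes at least one event of the plant.
- **A3** An attack is seen by both parties and does not change the state of $G$.

We represent an attack by a new event $\dagger$, which both $P_o$ and $P_a$ preserve. Let $\pi$ erase $\dagger$, and put $\delta(s)=\delta(\pi(s))$. The language $L_j$ of strings with $j$ attacks is defined by $L_0=\mathcal L(G)$ and
$$L_{j+1}=\{s\dagger w:\ s\in L_j,\ P_a(s)\text{ is revealing and does not end with }\dagger,\ w\in\mathcal L(G,\delta(s))\}.$$
Here Definition 1 is applied with $L=L_j$. There is no circularity, because strings that look alike to either party contain equally many attacks.

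Call a word $\alpha$ over $\Sigma_a\cup\{\dagger\}$ *admissible* if, for each prefix $\alpha'\dagger$ of $\alpha$, the word $\alpha'$ is a revealing observation that does not end with $\dagger$.

**Lemma 1.**

(a) A string $s$ with $j$ attacks is in $L_j$ iff $\pi(s)\in\mathcal L(G)$ and $P_a(s)$ is admissible.

(b) Let $\gamma\in\Sigma_a^*$. If $\alpha\gamma$ is revealing and $\alpha\dagger\gamma$ is admissible, then $\alpha\dagger\gamma$ is revealing.

(c) For an avoidance task, $\alpha$ is not revealing if some bad $s\in\mathcal L(G)$ has $P_a(s)=\pi(\alpha)$.

**Proof.** Part (a) follows from the definition by induction on $j$. In (b), the word $\alpha\dagger\gamma$ is an observation by (a). If it had an alibi, deleting the last $\dagger$ from each of the three strings would give an alibi for $\alpha\gamma$. For (c), suppose that $\alpha$ is an observation. Insert attacks into $s$ to obtain $t$ with $P_a(t)=\alpha$. By (a), the pair $(t,t)$ is an alibi. ∎

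### 3.3 Attack Number

**Definition 2 (Attack Number).** The attack number of $G$, w.r.t. $T_{\rm spec}$, $\Sigma_o$ and $\Sigma_a$, is
$$\nu(G)=\sup\{j:L_j\ne\emptyset\}.$$

System $G$ is high-order opaque iff $\nu(G)=0$. For comparison, let the *silent attack number* $\nu_s(G)$ be the supremum, over $\alpha\in P_a(\mathcal L(G))$, of the number of revealing prefixes of $\alpha$. It counts attacks that the user does not notice. Repeated use of Lemma 1(b) gives $\nu_s(G)\le\nu(G)$.

**Example 1.** In Section 3.1 we have $\nu_s(G)=1$, $L_1=rg\dagger g^*$ and $\nu(G)=\infty$.

## 4. Verification of Bounds on the Attack Number

### 4.1 Iterated-Observer Approach

We use one subset construction per attack. For the first attack, this is the familiar idea of tracking the actual state together with a pair of states that the user confuses; cf. Zhang et al. (2024) and Cui et al. (2024).

We say that a finite automaton *represents* $L_j$ if it accepts $L_j$ and its accepting states carry labels in $X$ such that every accepting run on $s$ ends at label $\delta(s)$. For instance, $G$ represents $L_0$.

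**Proposition 1.** Suppose that $H$ represents $L_j$ and has $h$ states. Then the revealing observations in $P_a(L_j)$ are accepted by a DFA $R$ with at most $2^{h+h^3}$ states. Moreover, $L_{j+1}$ is represented by an automaton with at most $2h\,2^{h+h^3}+n$ states.

**Proof.** Define the *triple automaton* on triples of states of $H$. An event in $\Sigma_o\cup\{\dagger\}$ moves all three components, and any other event moves one component. A move is labeled by $P_a$ of its event if the first component takes part, and by $\epsilon$ otherwise. A triple is accepting if all its components are accepting and the labels of the last two form a pair in $T_{\rm spec}$.

This automaton accepts exactly the observations that have an alibi. Determinizing it, together with the projection of $H$ under $P_a$, gives $R$.

To represent $L_{j+1}$, run $H$ and $R$ together, with one bit recording whether the observation ends with $\dagger$. Whenever both accept and the bit is off, add a $\dagger$-transition to the corresponding state in a fresh copy of $G$. The states of this copy are the new accepting states. ∎

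**Theorem 1.** Given $G$ and $k$, it is decidable whether $\nu(G)\le k$. For fixed $k$, the problem is in $k$-EXPSPACE.

**Proof.** Apply Proposition 1 $k$ times. For fixed $k$, this represents $L_k$ with $\exp_k(n^{O(1)})$ states. Emptiness of the next automaton can be tested on the fly, in space polynomial in the size of the one for $L_k$. ∎

### 4.2 Nested Observations

**Theorem 2.** The number $\nu_s(G)$ is computable in polynomial space, and is either infinite or at most $2^{n+n^3}$. If $\Sigma_o$ and $\Sigma_a$ are nested, the same holds for $\nu(G)$.

**Proof.** Let $R$ be the DFA of Proposition 1 for $L_0$, and let $S=2^{n+n^3}$. Then $\nu_s(G)$ is the supremum of the number of visits to accepting states along a run of $R$. If a run makes more than $S$ visits, an accepting state repeats and the supremum is infinite. A nondeterministic search with a binary counter tests each threshold up to $S+1$ in polynomial space.

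*Case $\Sigma_a\subseteq\Sigma_o$.* We show that an observation $\alpha\in P_a(L_j)$ is revealing iff $\pi(\alpha)$ is. This gives $\nu(G)=\nu_s(G)$. One direction follows from Lemma 1(b). For the other, let $(t,u,v)$ be an alibi for $\pi(\alpha)$. Since $\Sigma_a\subseteq\Sigma_o$, all three strings project to $\pi(\alpha)$ under $P_a$. Insert the attacks of $\alpha$ into each string, at the start or immediately after the corresponding event of $\Sigma_a$. By Lemma 1(a), the result is an alibi for $\alpha$.

*Case $\Sigma_o\subseteq\Sigma_a$.* Let $G'$ be the automaton on $X\times\{0,1\}$ that generates all $s$ for which $\pi(s)\in\mathcal L(G)$ and $P_a(s)$ has no factor $\dagger\dagger$. Call $\beta\in P_o(\mathcal L(G'))$ *good* if its state estimate in $G'$, projected to $X$, contains no pair in $T_{\rm spec}$.

We claim that $L_j$ consists of the strings $s\in\mathcal L(G')$ with $j$ attacks such that $\beta$ is good for every prefix $\beta\dagger$ of $P_o(s)$. This is clear for $j=0$. If it holds for $j$, then $L_j$ is a union of $P_o$-classes of $\mathcal L(G')$. Since $P_a(s)$ determines $P_o(s)$, the former is revealing iff the latter is good. This gives the claim for $j+1$.

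Now take the observer of $G'$ under $P_o$, and delete the $\dagger$-transitions at estimates that are not good. It has at most $4^n\le S$ states, and $\nu(G)$ is the supremum of the number of $\dagger$-transitions along its runs. The counting argument above applies. ∎

**Remark 1.** Current-state opacity is a case of high-order opacity with $\Sigma_o=\Sigma$ (Cui et al., 2022). By Theorem 2, the growth in complexity established below does not occur for it.

### 4.3 Each Attack Costs One Exponential

**Theorem 3.** Fix incomparable $\Sigma_o$ and $\Sigma_a$ with $|\Sigma_a|\ge2$, and fix $k\ge0$. Deciding whether $\nu(G)\le k$ is $k$-EXPSPACE-complete, even for avoidance tasks.

Choose $r\in\Sigma_o\setminus\Sigma_a$, $b\in\Sigma_a\setminus\Sigma_o$ and $g\in\Sigma_a\setminus\{b\}$. It will not matter whether the user observes $g$.

Intuitively, the plant shows the intruder a level $\ell$ and a word. The intruder can attack $\ell$ times iff the word is a correct computation of that level. Having survived these attacks, the word serves as a ruler for checking the exponentially longer computations of the next level.

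*Computations.* Consider a deterministic Turing machine on a tape of $d-1\ge1$ cells. An attempt to leave the tape keeps the head in place and is reported to the finite control. A configuration is a word of length $d-1$ with the control state attached to the scanned cell. The *history* is the word $z=\#c_0\#c_1\cdots$ of successive configurations, cut just after the first letter carrying the halting state, if there is one. There is a local rule $\varphi$, independent of $d$, such that
$$z[q+d]=\varphi(z[q-1],z[q],z[q+1])\qquad(q\ge1,\ q+d\le|z|).\tag{1}$$
Position $0$ of any word is read as $\#$. We assume that initial states are not halting.

Take a language in $k$-EXPSPACE. Let $M$ be a machine that uses at most $\exp_k(p(|\xi|))$ cells on input $\xi$ and halts iff $\xi$ is in the language. We define words $z_0,\dots,z_{k+1}$ over a common alphabet $\Gamma$.

- Let $d_0=p(|\xi|)+|\xi|+2$ and $z_0=\#^{d_0}$.
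- For $1\le\ell\le k$, let $z_\ell$ be the history of a fixed machine that counts through all binary words on $d_{\ell-1}-1$ initially blank cells and then halts. Let $d_\ell=|z_\ell|$, so that $d_\ell\ge2^{d_{\ell-1}}$.
- Let $z_{k+1}$ be the history of $M$ on $\xi$ with $d_k-1$ cells. This tape is long enough, so $z_{k+1}$ is finite iff $\xi$ is in the language.

*Candidates.* The candidates of level $0$ are the nonempty prefixes of $z_0$, and only $z_0$ is *complete*. For $\ell\ge1$, let $\iota_\ell$ be the initial configuration of level $\ell$ without its trailing blanks $\sqcup$. A candidate of level $\ell$ is a nonempty prefix of a word in $\#\iota_\ell\sqcup^*\#\Gamma^*$ in which no letter before the last carries the halting state. It is *complete* if its last letter does. At level $k+1$, we keep only the complete candidates.

*Faults.* Let $w$ be a candidate of level $\ell\ge1$, and let $\varphi$ be the rule of that level. An interval $I=\{q,\dots,q+e-1\}$ with $q,e\ge1$ and $q+e\le|w|$ is

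- a *fault of type $<$* if $q=1$ and $w[1+e]$ is the second $\#$ in $w$;
- a *fault of type $=$* if $w[q+e]\ne\varphi(w[q-1],w[q],w[q+1])$.

A fault of type $<$ is *confirmed* if $e<d_{\ell-1}$. A fault of type $=$ is confirmed if $e=d_{\ell-1}$.

**Lemma 2.** A candidate $w$ of level $\ell\ge1$ is a prefix of $z_\ell$ iff it has no confirmed fault.

**Proof.** Let $d=d_{\ell-1}$.

($\Rightarrow$) The second $\#$ of $z_\ell$ is at position $d+1$, and $z_\ell$ satisfies (1).

($\Leftarrow$) No second $\#$ occurs among the first $d$ letters of $w$, so these letters agree with $z_\ell$. Since $w$ also satisfies (1), the two words agree wherever both are defined. Finally, $w$ is not longer than $z_\ell$, because only its last letter may carry the halting state. ∎

*The system.* A *scenario* is a tuple $(\ell,y,I,i,\theta)$. Here $0\le\ell\le k+1$, the word $y\in\square^*w\square^*$ is a candidate $w$ of level $\ell$ padded with a new letter $\square$, and $I$ is an interval of positions of $y$. There are two kinds of scenarios.

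- In a *test*, $i=\ell\ge1$, and $I$ marks a fault of $w$ of type $\theta$, confirmed or not.
- In a *ruler*, $i=\ell+1$, and $I$ marks all of $w$. The type $\theta$ is $=$ if $w$ is complete, and $<$ otherwise.

Number the letters of $\Gamma\cup\{\square\}$ from $1$. Let $N=2(k+2)^2+1$, and fix an injection
$$\tau:\{1,\dots,k+2\}\times\{<,=\}\times\{1,\dots,k+2\}\to\{1,\dots,N-1\}.$$
A scenario is encoded by the infinite string
$$b^{\ell+1}g\ \prod_{q=1}^{|y|}\big(\rho_q\,b^{y[q]}g\big)\ \ g\ \prod_{j=1}^{\ell+1}\big(r^{m_j}bb\big)\ r^\omega.\tag{2}$$
Here $\rho_q=r^N$ for $q\in I$, and $\rho_q=\epsilon$ otherwise. The numbers $N\le m_j<2N$ are determined by $m_1+\dots+m_j\equiv\tau(i,\theta,j)\pmod N$.

System $G$ generates all finite prefixes of the strings (2). *Slot $j$* is the prefix that ends between the two $b$'s of the factor $r^{m_j}bb$. A prefix is bad if its number of $r$'s is divisible by $N$, or if it is slot $\ell+1$.

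A DFA for $G$ can be built in time polynomial in $k$ and $d_0$. It stores $\ell$, the state of a DFA for padded candidates, and a bounded number of letters and flags that determine which conditions $I$ satisfies. It also stores a bounded number of counters up to $2N$ or $|\Gamma|+1$. The exponent $m_1$ tells it $(i,\theta)$. Removing states without an infinite continuation makes it live. Note that it never compares $|I|$ with $d_{\ell-1}$.

The intruder reads $\ell$ and $y$, and recognizes the end of $y$ by the factor $gg$. It therefore knows whether the current string is a slot, and which one. Every other observation is produced by a string whose number of $r$'s is divisible by $N$. Indeed, up to the factor $gg$ we can stop at the last observed event, and afterwards at least $N$ events $r$ follow each pair $bb$. By Lemma 1(c), attacks occur only at slots $1,\dots,\ell$, at most once at each.

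Call $(\ell,y)$ *successful* if its observation with attacks at all of the slots $1,\dots,\ell$ is admissible.

**Proposition 2.** The pair $(\ell,y)$ is successful iff its candidate $w$ is a prefix of $z_\ell$.

**Proof.** We use induction on $\ell$.

*Induction Basis:* For $\ell=0$, both statements always hold.

*Induction Step:* For $1\le j\le\ell$, let $\alpha_j$ be the observation at slot $j$ with attacks at all earlier slots.

($\Leftarrow$) Suppose that some admissible $\alpha_j$ has an alibi $(t,u)$. Then $t$ is at slot $j$ of a scenario $(\ell,y,I,i,\theta)$. The string $u$ has as many $r$'s as $t$, and this number has the nonzero residue $\tau(i,\theta,j)$. Since $u$ is bad and $\tau$ is injective, $u$ is at slot $j=\ell'+1$ of a scenario $(\ell',y',I',i,\theta)$. Consequently
$$i\le\ell'+1=j\le\ell\le i,$$
and equality holds throughout. Thus $t$ belongs to a test, and $u$ belongs to a ruler of level $\ell-1$.

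Both strings use the same $m_1,\dots,m_j$, so their equal numbers of $r$'s give $|I|=|I'|$. Also, $u$ contains $\ell-1$ attacks, so $(\ell-1,y')$ is successful. By induction, its candidate is a prefix of $z_{\ell-1}$. This prefix has length $|I|$, and it equals $z_{\ell-1}$ iff $\theta$ is $=$. Hence $I$ is a confirmed fault.

If $w$ is a prefix of $z_\ell$, Lemma 2 excludes such a fault. Then $\alpha_1,\dots,\alpha_\ell$ are in turn admissible and revealing, so $(\ell,y)$ is successful.

($\Rightarrow$) Suppose that $(\ell,y)$ is successful and $w$ is not a prefix of $z_\ell$. By Lemma 2, some interval $I$ of $y$ marks a confirmed fault, say of type $\theta$. Let $y'$ have length $|y|$, carry the first $|I|$ letters of $z_{\ell-1}$ on $I$, and carry $\square$ elsewhere. By induction, $(\ell-1,y')$ is successful.

Let $t$ be slot $\ell$ of the test $(\ell,y,I,\ell,\theta)$, and let $u$ be slot $\ell$ of the ruler $(\ell-1,y',I,\ell,\theta)$, both with attacks at all earlier slots. Both strings are in $L_{\ell-1}$, and $u$ is bad. They coincide after erasing $b$, so $P_o(t)=P_o(u)$. Thus $\alpha_\ell$ has an alibi, which is a contradiction. ∎

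**Proof of Theorem 3.** A string with $k+1$ attacks exists iff some pair of level $k+1$ is successful. All candidates of that level are complete. By Proposition 2, this happens iff $z_{k+1}$ is finite, i.e., iff $\xi$ is in the language. Since $k$-EXPSPACE is closed under complement, hardness follows. Membership is Theorem 1. ∎

The same construction shows that the automata of Section 4.1 must be large.

**Corollary 1.** Let $\Sigma_o$ and $\Sigma_a$ be as in Theorem 3. For all $k\ge0$ and $m\ge2$, there is a system with $(k+m)^{O(1)}$ states and $\nu(G)=k+1$ in which every observation with $k+1$ attacks has length at least $\exp_{k+1}(m)$. Every finite automaton accepting $P_a(L_{k+1})$ therefore has at least that many states.

**Proof.** Take $d_0=m$, and use the counting machine at level $k+1$ as well. Every such observation contains an encoding of $z_{k+1}$. ∎

## 5. Boundedness of the Attack Number

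In this section, $\Sigma_o$ and $\Sigma_a$ are incomparable. Our constructions use only two events, $r\in\Sigma_o\setminus\Sigma_a$ and $b\in\Sigma_a\setminus\Sigma_o$. Each party can then only count its own event between attacks. We show that the timing of the attacks suffices to carry a computation.

### 5.1 Blocking Rules

Let $D$ be a nonempty finite set of *colors*. For a word $u$ and a set $A$ of its positions, let $u[A]$ be the subsequence at those positions. A *rule* is a pair $(U,V)$ of regular languages over $D$.

Given a list of rules, we define the *legal* finite sets of positive integers by induction on their size. The empty set is legal. For $m>\max A$, where $\max\emptyset=0$, the set $A\cup\{m\}$ is legal iff $A$ is legal and no rule blocks $(A,m)$. The rule $(U,V)$ *blocks* $(A,m)$ if there are
$$u\in U\cap D^{m-1},\quad v\in V,\quad\text{and a legal }A'\subseteq\{1,\dots,|v|\}\quad\text{with}\quad u[A]=v[A'].\tag{3}$$
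This is well defined because $|A'|=|A|$. Every initial segment of a legal set is legal.

**Proposition 3.** From DFAs for at most three rules, one can construct in polynomial time a system $G$ over $\{r,b\}$ and an avoidance task such that
$$\nu(G)=\sup\{|A|:A\text{ is legal}\}.$$
The revealing observations in $P_a(\mathcal L(G))$ are the words $b^{2m-1}$ for which $\{m\}$ is legal.

**Proof.** Add a new color $\kappa_i$ for each rule $(U_i,V_i)$, and identify all colors with $1,\dots,N-1$. Consider the prefix-closed language
$$K=D^*\cup\bigcup_iU_i\kappa_iD^*.$$
System $G$ generates the prefixes of all strings $r^{e_1}bb\cdots r^{e_m}bb\,r^{e}$ for which the residues of $e_1,\ e_1+e_2,\ \dots,\ e_1+\dots+e_m$ modulo $N$ form a word in $K$. The *color word* of a prefix lists these residues for the pairs $bb$ that it has entered. A prefix with $2m-1$ events $b$ is at *slot $m$*.

Slots are not bad. Any other prefix is bad if its number of $r$'s has residue $0$, or if this number has residue $\kappa_i$ and the color word is in $V_i$. A DFA for $G$ stores the residue, the parity of the number of $b$'s, and states of DFAs for $K$ and the $V_i$. It is live.

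By Lemma 1(c), attacks occur only at slots. We prove by induction on $|A|$ that attacking exactly at the slots in $A$ is admissible iff $A$ is legal. Let $A$ be legal, let $m>\max A$, and let $\alpha$ be the observation at slot $m$ with attacks at $A$. It suffices to show that $\alpha$ has an alibi iff $(A,m)$ is blocked.

($\Rightarrow$) Let $(t,t')$ be an alibi. The two strings have equally many $r$'s, and the residue is nonzero because $t$ is at a slot. Since $t'$ is bad, this residue is some $\kappa_i$, and the color word $v$ of $t'$ is in $V_i$. The color word of $t$ is then $u\kappa_i$ with $u\in U_i\cap D^{m-1}$. The set $A'$ of attacked slots of $t'$ is legal by induction. The numbers of $r$'s also agree at each attack, so $u[A]=v[A']$.

($\Leftarrow$) Let (3) hold for rule $i$. Choose $0=h_0<h_1<\dots<h_{|A|+1}$, with gaps larger than $N(|u|+|v|+1)$, such that the residues of $h_1,\dots,h_{|A|+1}$ spell $u[A]\kappa_i$.

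Build $t$ with color word $u\kappa_i$ so that its slots in $A\cup\{m\}$ occur after $h_1,\dots,h_{|A|+1}$ events $r$. Build $t'$ with color word $v$ so that its slots in $A'$ occur after $h_1,\dots,h_{|A|}$ events $r$, and so that it ends with the $h_{|A|+1}$-th event $r$. The remaining slots fit into the gaps, since each needs fewer than $N$ further events $r$. Insert attacks at $A$ and $A'$, respectively. By induction and Lemma 1(a), both strings are in $L_{|A|}$, and they form an alibi. ∎

### 5.2 Undecidability

**Theorem 4.** Fix $\Sigma_o$ and $\Sigma_a$. Whether $\nu(G)<\infty$ is decidable iff the two sets are nested. If they are incomparable, the problem is complete for the recursively enumerable sets. This holds even for avoidance tasks and systems that use two events and have exactly one revealing observation in $P_a(\mathcal L(G))$.

Let $M$ be a deterministic Turing machine started on a blank one-way infinite tape, with halting configurations repeated forever. Let $\Delta$ be the set of cell contents, with or without a control state. Put $c_0=\epsilon$, and let $c_j\in\Delta^j$ describe the first $j$ cells after $j-1$ steps. Call a word *halting* if it contains the halting state. Let $J$ be the least $j$ for which $c_j$ is halting, with $J=\infty$ if there is none.

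Put $\mathrm{next}(\epsilon)=c_1$. For other $y\in\Delta^*$, obtain $\mathrm{next}(y)$ by appending a blank and applying the local rule of $M$, extended arbitrarily to invalid windows, at every position. Then $\mathrm{next}(c_j)=c_{j+1}$.

*Encoding words by attacks.* Add a letter $?$, and number the letters of $\Delta\cup\{?\}$ by $1,\dots,\lambda-1$, with $?$ first. The integers $f\lambda+1$, for $f\ge0$, are called *beats*. A *group* is either a single beat or the set of $\lambda-1$ integers between two consecutive beats. A word $w$ of length $\ell$ is encoded by
$$A(w)=\{f\lambda+1:0\le f\le\ell\}\ \cup\ \{(f-1)\lambda+1+w[f]:1\le f\le\ell\}.$$
This set has $2\ell+1$ elements, one in each group up to its maximum.

*The rules.* The colors are $0$, $1$, two fillers $\triangleleft$ and $\triangleright$, and all pairs of letters. For words of equal length, $w\otimes w'$ is the word of pairs of their letters. For a color word $e$ of length $|w|$ and a filler $\circ$, let $\langle w,e,\circ\rangle$ be the word of length $|w|\lambda+1$ that has $0$ at the beats, $e[f]$ at the position encoding $w[f]$, and $\circ$ elsewhere.

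1. $U_1$ consists of the words over $\{0,\triangleleft\}$ in which the positions of $\triangleleft$ form exactly one group, and $V_1=0^*$.
2. $U_2=\{\langle y,\,y\otimes(y'?),\,\triangleleft\rangle:\ y,y'\in\Delta^*,\ |y|=|y'|+1,\ y\ne\mathrm{next}(y')\}$, and $V_2=\{\langle w',\,w\otimes w',\,\triangleright\rangle:\ |w|=|w'|\}$.
3. $U_3=(0^\lambda)^*1\,\triangleleft^*$, and $V_3=\{\langle y?,\,0^{|y|+1},\,\triangleright\rangle\,0^d1:\ d\ge0,\ y\in\Delta^*\text{ halting}\}$.

These languages are effectively regular, since $\mathrm{next}$ is local. Intuitively, Rule 1 stops an intruder that skips a group, and Rule 2 allows the letter $?$ only after a true configuration. Rule 3 uses a true halting configuration to stop every sequence of attacks, including those that encode no word.

**Lemma 3.** Let $A$ be legal and $m>\max A$.

(a) Rule 1 blocks $(A,m)$ iff $A$ misses a group lying entirely before $m$.

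(b) Rule 2 blocks $(A,m)$ only if $m-1$ is a beat. If $A=A(w)$ and $m=|w|\lambda+2$, it blocks iff $w\in\Delta^*$ and there is $y'\in\Delta^{|w|-1}$ such that $A(y'?)$ is legal and $w\ne\mathrm{next}(y')$.

(c) If Rule 3 blocks $(A,m)$ and Rule 1 does not, then $\max A$ is a beat, and $A(y?)$ is legal for some halting $y\in\Delta^*$ with $2|y|+3<|A|$.

**Proof.** Each filler occurs on only one side of a rule. Hence, in (3), neither $A$ nor $A'$ contains a position of a filler.

Part (a) follows, taking $A'=A$ for the converse. In particular, a legal set meets every group up to its maximum. We obtain the following fact.

$(*)$ If $A'$ is legal and its elements up to $\max A(w)$ all lie in $A(w)$, then one of $A'$ and $A(w)$ is an initial segment of the other.

The first statement of (b) follows from the lengths of the words in $U_2$. Suppose that (3) holds with $A=A(w)$ and $u=\langle y,y\otimes(y'?),\triangleleft\rangle$ of length $|w|\lambda+1$. Since $A$ avoids fillers, $y=w$. Let $v$ be built on $w'$. Then $A'\subseteq A(w')$, so by $(*)$ it consists of the first $2|w|+1$ elements of $A(w')$. The second components of its pair colors give $A'=A(y'?)$. Conversely, this $u$ and this $A'$ satisfy (3) with $v=\langle y'?,w\otimes(y'?),\triangleright\rangle$.

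For (c), the position of $1$ in $u$ is a beat before $m$. It lies in $A$ by (a), and it is $\max A$ because only fillers follow. Hence $A'$ contains the last position of $v$. By $(*)$, the set $A(y?)$ is a proper initial segment of $A'$. It is therefore legal, and $2|y|+3<|A'|=|A|$. ∎

**Lemma 4.** Let $\ell\le J$ be finite and $y\in\Delta^\ell$. Then $A(y\sigma)$ is legal for every $\sigma\in\Delta$, and $A(y?)$ is legal iff $y=c_\ell$.

**Proof.** The set $A(\epsilon)=\{1\}$ is legal because no $U_i$ contains $\epsilon$. We use induction on $\ell$, so $A(y)$ is legal. Appending a letter to $y$ adds two elements, the position of the letter and then a beat.

Rule 1 blocks neither step. Both steps start from a set of size at most $2\ell+2$. By Lemma 3(c), Rule 3 would thus need a legal $A(y''?)$ with $y''$ halting and $|y''|<\ell\le J$. By induction $y''=c_{|y''|}$, which is not halting.

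Rule 2 concerns only the first step for the letter $?$. For $\ell=0$ it does not block, and $y=c_0$. For $\ell\ge1$, Lemma 3(b) and the induction hypothesis show that it blocks iff $y\ne\mathrm{next}(c_{\ell-1})=c_\ell$. ∎

**Proof of Theorem 4.** The nested case is Theorem 2. Otherwise, apply Proposition 3 to the three rules. By Lemma 3(a), the only legal singleton is $\{1\}$, so $b$ is the only revealing observation in $P_a(\mathcal L(G))$.

If $M$ does not halt, Lemma 4 gives arbitrarily large legal sets, so $\nu(G)=\infty$.

Suppose that $M$ halts. Then $A_0=A(c_J?)$ is legal and has $2J+3$ elements. For $1\le d\le\lambda$, let $A_d$ consist of $A_0$ and the next $d$ integers after its maximum. We check that these sets are legal. No group is skipped, so Rule 1 does not block. By Lemma 3, the other rules could block only the step from $A_0$ to $A_1$. Rule 2 does not, since $c_J?\notin\Delta^*$. Rule 3 does not, by Lemma 4 and the minimality of $J$.

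Now assume that a legal set has more than $2J+3+\lambda$ elements. It contains every beat below its maximum, so any $\lambda$ consecutive elements of it include a beat. It therefore has an initial segment $A$ that ends at a beat and has size $2J+3+d$ for some $1\le d\le\lambda$. Let $m$ be its next element, and take
$$u=0^{\max A-1}\,1\,\triangleleft^{\,m-1-\max A},\qquad v=\langle c_J?,\,0^{J+1},\,\triangleright\rangle\,0^{d-1}1.$$
Then $u[A]=0^{|A|-1}1=v[A_d]$. Thus Rule 3 blocks $(A,m)$, which is a contradiction. Hence $\nu(G)=2J+3+\lambda$.

This reduces the halting problem to $\nu(G)<\infty$. The latter property is recursively enumerable by Theorem 1. ∎

**Corollary 2.** For incomparable $\Sigma_o$ and $\Sigma_a$, no computable function of $n$ bounds the finite attack numbers of $n$-state systems, even among systems with $\nu_s(G)=1$.

**Proof.** Such a bound, together with Theorem 1, would decide boundedness for the systems just constructed. ∎

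### 5.3 Fixed Bounds for an Intruder with One Event

It remains to show that the assumption $|\Sigma_a|\ge2$ in Theorem 3 is needed. We use the following result of Chrobak (1986), whose proof was corrected by To (2009): the set of lengths accepted by a unary nondeterministic automaton with $q$ states is periodic beyond a threshold $O(q^2)$.

**Theorem 5.** Fix incomparable $\Sigma_o$ and $\Sigma_a$ with $\Sigma_a=\{b\}$, and fix $k\ge0$. Deciding whether $\nu(G)\le k$ is coNP-complete.

**Proof.** *Hardness.* We use the prime encoding of Stockmeyer and Meyer (1973). Given a 3-CNF formula, let a number $m\ge0$ make the $l$-th variable true iff the $l$-th prime divides $m$. Take the clauses as colors, and use the single rule
$$U=\{C^m:\ m\text{ falsifies clause }C\},\qquad V=D^*.$$
Both languages have DFAs of polynomial size. For legal $A$, the rule blocks $(A,m)$ iff $m-1$ falsifies the formula. By Proposition 3 and the Chinese remainder theorem, $\nu(G)=\infty$ if the formula is satisfiable, and $\nu(G)=0$ otherwise.

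*Membership.* Call an admissible word a *schedule* if it is empty or ends with $\dagger$. Fix a schedule $\eta$. Cut each string of an alibi for $\eta b^m$ after its last attack, or at its start if there is none. This shows that the numbers $m$ with an alibi are accepted by the triple automaton of $G$, started from a suitable set of its $n^3$ states. Similarly, the numbers $m$ for which $\eta b^m$ is an observation are accepted with $n$ states. Therefore the set
$$\{m:\eta b^m\text{ is revealing}\}$$
is periodic beyond some $B=O(n^6)$ that does not depend on $\eta$. If it contains a number above $B$, it contains infinitely many such numbers $m_1<m_2<\cdots$. By repeated use of Lemma 1(b), all prefixes of $\eta b^{m_1}\dagger b^{m_2-m_1}\dagger\cdots$ are then admissible, and $\nu(G)=\infty$.

Define $L'_j$ like $L_j$, but allow an attack only after at most $B$ events $b$ since the previous attack or the start. Each $L'_j$ has at most $(B+1)^j$ schedules. As in Lemma 1(a), their list and $G$ give an automaton representing $L'_j$. The next list is computed by membership tests in the projection of this automaton and in its triple automaton. For fixed $k$, this constructs $L'_0,\dots,L'_{k+1}$ in polynomial time.

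Consider the condition that, for some $j\le k$, some schedule $\eta$ of $L'_j$ and some $m>B$, the observation $\eta b^m$ is revealing in $L'_j$.

- If it holds, then $L'_j=L_j$ for the least such $j$, and $\nu(G)=\infty$.
- If it fails, then $L'_{k+1}=L_{k+1}$.

Hence $\nu(G)>k$ iff the condition holds or $L'_{k+1}\ne\emptyset$. The condition is in NP. By the subset construction we may take $m\le B+2^{n+n^3}$, guess $m$ in binary, and check it by repeated squaring of Boolean matrices. ∎

## 6. Conclusion

In this paper, we determined how far the verification of high-order opacity extends when violations lead to optional attacks that the user notices. For nested observations, the attack number is computable in polynomial space. For every incomparable pair, its finiteness is undecidable. If, in addition, the intruder observes at least two events, each tolerated attack costs exactly one exponential.

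Two questions remain open. The first concerns an intruder that must attack whenever it can. The absence of an attack then also informs the user, and our inductive definition no longer applies. The second is the complexity of $\nu(G)\le k$ for an intruder with one observable event when $k$ is part of the input.

## References

Achilleos, A. (2026). An undecidability proof for the plan existence problem. arXiv:2604.22736.

Bérard, B., Mullins, J., and Sassolas, M. (2015). Quantifying opacity. *Mathematical Structures in Computer Science*, 25(2).

Bolander, T. and Andersen, M.B. (2011). Epistemic planning for single- and multi-agent systems. *Journal of Applied Non-Classical Logics*, 21(1).

Bollig, B., Függer, M., Nowak, T., and Zeinaty, P. (2026). Agent-alternation-free epistemic metric temporal logic with past: Model checking and complexity. arXiv:2607.13981.

Bozzelli, L., Maubert, B., and Murano, A. (2019). The complexity of model checking knowledge and time. In *Proc. IJCAI*.

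Chrobak, M. (1986). Finite automata and unary languages. *Theoretical Computer Science*, 47.

Cui, B., Ma, Z., Li, S., and Yin, X. (2024). On epistemic properties in discrete-event systems: A uniform framework and its applications. arXiv:2409.06588.

Cui, B., Yin, X., Li, S., and Giua, A. (2022). You don't know what I know: On notion of high-order opacity in discrete-event systems. arXiv:2203.17051.

Fagin, R., Halpern, J.Y., Moses, Y., and Vardi, M.Y. (1997). Knowledge-based programs. *Distributed Computing*, 10(4).

Lefebvre, D. and Hadjicostis, C.N. (2019). Exposure time as a measure of opacity in timed discrete event systems. In *Proc. European Control Conference*, 1740–1745.

Miller, J.S. and Moss, L.S. (2005). The undecidability of iterated modal relativization. *Studia Logica*, 79(3).

Stockmeyer, L.J. (1974). *The Complexity of Decision Problems in Automata Theory and Logic*. Ph.D. thesis, MIT.

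Stockmeyer, L.J. and Meyer, A.R. (1973). Word problems requiring exponential time. In *Proc. STOC*.

To, A.W. (2009). Unary finite automata vs. arithmetic progressions. *Information Processing Letters*, 109(17).

van der Meyden, R. (1996). Knowledge based programs: On the complexity of perfect recall in finite environments. In *Proc. TARK*.

van der Meyden, R. and Shilov, N.V. (1999). Model checking knowledge and time in systems with perfect recall. In *Proc. FSTTCS*.

Yin, X. (2026). Opacity in discrete event systems: A perspective and overview. arXiv:2602.22713.

Zhang, K. (2026). Order-2 bygone-state opacity of labeled finite-state automata. arXiv:2606.26503.

Zhang, K., Han, X., Giua, A., and Seatzu, C. (2024). High-order observers and high-order state-estimation-based properties of discrete-event systems. arXiv:2408.06141.
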